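# A Phase Transition for Sketched Mixture Learning with Ball-Supported Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Fourier sketch replaces $m$ samples in dimension $d$ by $N^d$ values of their empirical characteristic function on a uniform grid. This paper determines how accurately the centroids of a mixture can be estimated from the exact sketch. We fix the dimension and the number of classes. The classes are disjoint, with a known density that is positive and Lipschitz on a ball and zero outside. When $N^d\lesssim m/\log m$, the minimizer of the quadratic loss used by preconditioned gradient descent has error of order $(Nm)^{-1/2}$. The optimal error is of order $N^{-1}m^{-1/2}$ when $N^{d+1}\lesssim m/\log m$. It drops to the raw-data rate $1/m$ once $N\gtrsim m^{1/(d+1)}\log m$, a polynomial jump for every $d\ge2$. If a fixed proportion of uniform background is added, the quadratic loss becomes rate-optimal throughout the range $N^d\lesssim m/\log m$. The lower bounds hold for all estimators and use no Gaussian approximation of the sketch.**

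## I. Introduction

Sketching methods fit a mixture model to a few empirical moments of the data [1], [2]. Gabet and Ferreira Da Costa [3] take these moments on a uniform frequency grid, allow a general class shape in any dimension, and minimize a quadratic loss by preconditioned gradient descent (PGD). They prove local linear convergence with infinitely many samples. In their Gaussian experiments, the error is close to that of expectation-maximization and decays like the Cramér–Rao bound. They leave the finite-sample analysis open. This raises two questions: how much accuracy is lost by the quadratic loss, and how much by the sketch itself?

The guarantees in [2] are upper bounds with a sampling term of order $m^{-1/2}$, and the later analysis of PGD in [4] bounds the effect of a deterministic perturbation. In regular models, optimally weighted moments [5] approach full efficiency as the frequency grid is refined [6]. Closest to our setting, Sheehan, Tachella and Davies [7] quantify the efficiency of one-dimensional Fourier sketches under a uniform background, using the Gaussian limit of the sketch. That limit fixes the sketch size and lets $m\to\infty$, so it gives no lower bound when both grow. For densities with a jump, the raw data give the rate $1/m$ [8]. Empirical moments of growing degree have been used to estimate an unknown support, at a rate close to $m^{-1/(d+2)}$ [9]. We know of no earlier matching bounds for estimating the location of such a density from a sketch of growing size.

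### A. Contributions and Organization of the Paper

We answer both questions for disjoint classes that are supported on balls and have a jump at the boundary. For $N$ below $m^{1/(d+1)}$, up to logarithms, the error of the quadratic loss can be improved by a factor of order $\sqrt N$, and by no more. Just above this threshold, about $m^{d/(d+1)}$ exact moments match the rate of the raw data. With a uniform background, no improvement in order is possible until the sketch has nearly as many entries as there are samples.

The lower bounds use integration by parts on a uniform component of the data, as in the Malliavin calculus for sums of independent vectors [10]. Moving points along gradients of polynomials is an idea from the theory of spherical designs [11], and the control of random Gram matrices follows [12]. The new step is a bound of the right order that holds up to the threshold, within a logarithm.

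Section II sets up the model and Section III states the three theorems. Sections IV, V and VI prove the lower bounds, the rate of the quadratic loss and the upper bounds. Section VII concludes.

### B. Notation and Definitions

We write $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, or the distance to the origin on $\mathbb T^d$. The closed centered ball of radius $\rho$ is $B_\rho$, total variation distance is $\mathrm{TV}$, and $T_p$ is the Chebyshev polynomial of degree $p$. We use the following classical inequalities [13].

- **(P1)** Let a polynomial of degree $p$ be bounded by $1$ on $[-1,1]$. Its derivative is bounded there by $p^2$. The polynomial is bounded by $e^{p\sqrt{2s}}$ on $[-1-s,1+s]$, and by $(2R+1)^p$ on the complex disc of radius $R$.
- **(P2)** A trigonometric polynomial $f$ of degree $n$ satisfies $\|f'\|_\infty\le2\pi n\|f\|_\infty$, and $\|f\|_\infty\le e^{C_In}\sup_I|f|$ for each fixed interval $I$.

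## II. Sketched Mixture Learning

### A. Problem Formulation

Let $g$ be a known density on $\mathbb T^d$. For weights and centroids $\theta=(a,\tau)$, put
$$\mu(\theta)=\sum_{j=1}^r a_j\,g(\cdot-\tau_j).$$
Let $x_1,\dots,x_m$ be i.i.d. with density $\mu(\theta^\star)$. With $N=2n+1$ and $\Omega=\{-n,\dots,n\}^d$, the sketch is
$$y_k=\frac1m\sum_{i=1}^m e^{-2\mathrm i\pi\langle k,x_i\rangle},\qquad k\in\Omega. \tag{1}$$
The frequencies are written $k/N$ in [3]. We take the period of the sketch as the unit of length, and keep $g$ fixed in this unit as $N$ grows.

*Definition 1 (Sharp-edged density):* A density $g$ is *sharp-edged*, with radius $\rho\in(0,1/4)$ and background $\beta\in[0,1)$, if $g=\beta+g_0$, where $g_0$ is positive and Lipschitz on $B_\rho$ and vanishes elsewhere.

Examples with $\beta=0$ are the uniform density on a ball and a Gaussian truncated to a ball.

A ball and its translate by $h$ differ on a set of measure of order $|h|$. Hence
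$$\|g_0(\cdot+h)-g_0\|_2^2\asymp|h|. \tag{2}$$
Averaging (2) over $h\in[-1/R,1/R]^d$ and using Parseval's identity gives the first bound below. The others follow by dyadic summation:
$$\sum_{\|k\|_\infty>R}|\widehat g(k)|^2\le\frac CR,\qquad \sum_{k\in\Omega}|k||\widehat g(k)|^2\le C\log n,\qquad \sum_{k\in\Omega}|k|^2|\widehat g(k)|^2\le Cn. \tag{3}$$

### B. Learning with the Quadratic Loss

The loss and the autocorrelation kernel of [3] are
$$\mathcal L(\theta)=\frac12\sum_{k\in\Omega}\big|y_k-\widehat{\mu(\theta)}(k)\big|^2,\qquad K(t)=\sum_{k\in\Omega}|\widehat g(k)|^2e^{2\mathrm i\pi\langle k,t\rangle}.$$
Let $\Pi$ be the $L^2$ projection onto the frequencies in $\Omega$, and let $g_n=\Pi g$. Define the noise field
$$W(t)=\frac1m\sum_{i=1}^m g_n(x_i-t)-\mathbb E\,g_n(x_1-t).$$
Expanding the square gives
$$\mathcal L(\theta)-\mathcal L(\theta^\star)=\tfrac12\|\Pi(\mu(\theta)-\mu(\theta^\star))\|_2^2-\sum_j\big(a_jW(\tau_j)-a_j^\star W(\tau_j^\star)\big). \tag{4}$$

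## III. Analysis of the Sketch

### A. Metrics of Analysis

Fix $r\ge1$, $a_{\min}>0$ and $\Delta\in(0,1/2]$. Let $\Theta$, assumed nonempty, be the set of parameters with $a_j\ge a_{\min}$, $\sum_ja_j=1$, and centroids at pairwise $\ell_\infty$ distance at least $\Delta$.

For sharp-edged densities **we always assume $\Delta>2\rho$**, so that the balls are disjoint. As in [3], the loss is minimized without the constraint $\sum_j a_j=1$. We minimize it over the larger set $\Theta^+$ of parameters with $a_j\in[a_{\min}/2,2]$ and separation at least $\rho+\Delta/2$.

The error is measured up to a permutation $\sigma$ of the classes:
$$\mathrm{err}(\widehat\tau,\tau)=\min_\sigma\max_j|\widehat\tau_{\sigma(j)}-\tau_j|.$$
The *optimal error* $\mathcal R(N,m)$ is the infimum of the $\varepsilon$ for which some function $\widehat\tau$ of the sketch (1) satisfies
$$\sup_{\theta^\star\in\Theta}\mathbb P\big(\mathrm{err}(\widehat\tau,\tau^\star)>\varepsilon\big)\le\tfrac14 .$$

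The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(d,g,r,a_{\min},\Delta)$. **Throughout, $N$ and $m$ exceed a constant with the same dependence.**

### B. Optimal Error without Background

*Theorem 1 (Phase transition):* Let $g$ be sharp-edged with $\beta=0$. There are $c,C>0$ such that the following hold.

1. If $N^{d+1}\log m\le cm$, then $\displaystyle \mathcal R(N,m)\ge\frac{c}{N\sqrt m}$.
2. In all cases, $\displaystyle \frac cm\le\mathcal R(N,m)\le C\max\Big\{\frac1{N\sqrt m},\frac1m\Big\}$.
3. If $N\ge Cm^{1/(d+1)}\log m$, then $\displaystyle\mathcal R(N,m)\le\frac Cm$.

The lower bound $c/m$ also holds for estimators that see the raw samples.

Thus, when $N$ crosses $m^{1/(d+1)}$, the exponent of $1/m$ in the optimal error jumps from $\frac12+\frac1{d+1}$ to $1$. In dimension three, the error falls from about $m^{-3/4}$ to $m^{-1}$ while $N$ changes by a power of $\log m$.

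### C. Scaling Law of the Quadratic Loss

*Theorem 2 (Error of the quadratic loss):* Let $g$ be sharp-edged, with any background. There are $c,C>0$ such that the following holds if $N^d\log m\le cm$. For each $\theta^\star\in\Theta$, with probability at least $9/10$, every minimizer $\widehat\theta$ of $\mathcal L$ over $\Theta^+$ is a stationary point, hence a fixed point of PGD, and
$$\frac c{\sqrt{Nm}}\le\mathrm{err}(\widehat\tau,\tau^\star)\le\frac C{\sqrt{Nm}}.$$

The gap between Theorems 1 and 2 comes from the empty region around the classes. The next result applies when there is no such region.

*Theorem 3 (Densities bounded below):* Let $g$ be any nonconstant density that is bounded above and away from zero on $\mathbb T^d$. There is $c>0$ such that, if $N^d\log m\le cm$, then
$$\mathcal R(N,m)\ge \frac{c}{\sqrt{mJ_n}},\qquad J_n=\sum_{k\in\mathbb Z^d}\min\{\|k\|_\infty,n\}^2\,|\widehat g(k)|^2. \tag{5}$$
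If $g$ is sharp-edged with $\beta>0$, then $\mathcal R(N,m)\asymp(Nm)^{-1/2}$ in this range, and $\mathcal R(N,m)\asymp1/m$ when $n^d\ge m$.

The table summarizes the rates for sharp-edged densities. The ranges are given up to logarithmic factors.

| Range of $N$ | Quadratic loss | Optimal, $\beta=0$ | Optimal, $\beta>0$ |
|---|---|---|---|
| below $m^{1/(d+1)}$ | $(Nm)^{-1/2}$ | $N^{-1}m^{-1/2}$ | $(Nm)^{-1/2}$ |
| from $m^{1/(d+1)}$ to $m^{1/d}$ | $(Nm)^{-1/2}$ | $m^{-1}$ | $(Nm)^{-1/2}$ |
| above $m^{1/d}$ | not studied | $m^{-1}$ | $m^{-1}$ |

The upper bounds on $\mathcal R$ treat the sketch entries as exact. The estimators for Theorem 1 use coefficients that can be exponentially large in $N$. We make no claim about their running time or their stability under rounding.

## IV. Proof of the Lower Bounds

We show that a small translation of some samples can be absorbed by moving the others, at little cost to their joint law. Two geometries are treated together.

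- *Torus:* $U=U'=\mathcal M=\mathbb T^d$, and $\varpi$ is the identity.
- *Ball:* $U=B_\rho$ and $U'=B_{\rho+c/n^2}$. Here $\mathcal M$ is the unit sphere of $\mathbb R^{d+2}$, and $\varpi(z)=\rho(z_1,\dots,z_d)$.

In both cases $\varpi$ maps the uniform probability on $\mathcal M$ to the uniform probability on $U$. The sphere has dimension $d+1$, which explains the exponent in Theorem 1.

### A. Polynomial Inequalities

Let $V$ be the space of real trigonometric polynomials with frequencies in $\Omega\setminus\{0\}$. Write $\tilde f=f\circ\varpi$, and give $V$ the Hilbert norm $\|f\|_V=\|\nabla\tilde f\|_{L^2(\mathcal M)}$. Derivatives on $\mathcal M$ are covariant.

*Lemma 1 (Derivative bounds):* Put $\lambda=CN^2$. Put $(\Lambda,\gamma)=(CN^d,1)$ for the torus and $(\Lambda,\gamma)=(CN^{d+1},CN^2)$ for the ball. If $\|f\|_V=1$, then
$$\sup_{\mathcal M}|\nabla\tilde f|^2\le\Lambda,\qquad\int_{\mathcal M}|\nabla^2\tilde f|^2\le\lambda,\qquad\sup_{\mathcal M}|\nabla^2\tilde f|^2\le\Lambda\lambda, \tag{6}$$
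$$\int_{U'}|\nabla f|^2\le\gamma,\qquad\sup_{U'}|\nabla f|^2\le\Lambda\gamma. \tag{7}$$

*Proof:* On the torus, use Parseval and Cauchy–Schwarz. For the ball, rescale $B_\rho$ to $B_1$. We first prove the inequalities, with $p$ in place of $N$, for an algebraic polynomial $P$ of degree at most $p$.

The lift $\tilde P$ is a sum of spherical harmonics with eigenvalues at most $p(p+d)$. Bochner's formula gives
$$\|\nabla^2\tilde P\|_2^2\le\|\operatorname{div}\nabla\tilde P\|_2^2\le p(p+d)\|P\|_V^2.$$
The ambient components of $\nabla\tilde P$ and $\nabla^2\tilde P$ are polynomials of degree at most $p+2$. On the sphere, these form a rotation-invariant space of dimension at most $Cp^{d+1}$. Its reproducing kernel is constant on the diagonal, so its elements satisfy $\|Q\|_\infty^2\le Cp^{d+1}\|Q\|_2^2$. This proves (6).

At a point above $u\in B_1$,
$$|\nabla\tilde P|^2=|\nabla P|^2-\langle u,\nabla P\rangle^2\ge(1-|u|^2)|\nabla P|^2.$$
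This proves (7) on $B_{1-p^{-2}}$. To extend it to $B_{1+p^{-2}}$, apply (P1) to the polynomials $t\mapsto|\nabla P(tu)|^2$, for $|u|=1$, and $t\mapsto t^d\int_{B_1}|\nabla P(tu)|^2du$.

Now let $\|f\|_V=1$ and $f_0(u)=f(\rho u)-f(0)$. Let $P$ be the Taylor polynomial of $f_0$ at $0$ of degree $p=Ln$. Applying (P2) in each variable gives, for a large constant integer $L$,
$$\|f_0-P\|_{C^2(B_2)}\le\frac{(Cn)^{p+1}}{(p-1)!}\,e^{Cn}\sup_{B_1}|f_0|\le e^{-p}\sup_{B_1}|f_0|.$$
Since $P(0)=0$, the gradient bound for $\tilde P$ yields
$$\sup_{B_1}|f_0|\le2\sup_{B_1}|P|\le Cp^{(d+1)/2}\|P\|_V.$$
For large $n$, it follows that $\|P\|_V\le2$ and $\|f_0-P\|_{C^2(B_2)}\le1$. Thus (6) and (7) pass from $P$ to $f$. ∎

### B. Absorbing a Perturbation of the Sketch

Let $\mathbf f=(f_1,\dots,f_M)$ be an orthonormal basis of $V$. The sketch is an affine function of $\sum_i\mathbf f(x_i)$. By (6), $\sum_\alpha|\nabla\tilde f_\alpha|^2\le(d+1)\Lambda$ pointwise, and integration gives $M\le(d+1)\Lambda$.

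Let $z_1,\dots,z_\ell$ be i.i.d. uniform on $\mathcal M$, and put $Y=\sum_i\mathbf f(\varpi(z_i))$. We call these points the *absorbing group*.

*Lemma 2 (Integration by parts):* Suppose that $\ell\ge2$ and $\ell\ge C\Lambda\log\ell$. There is $\chi:\mathcal M^\ell\to[0,1]$ with $\mathbb P(\chi\ne1)\le\ell^{-3}$ such that, for all smooth $F:\mathbb R^M\to[0,1]$ and all $b\in\mathbb R^M$,
$$\big|\mathbb E[\chi\,\langle b,\nabla F(Y)\rangle]\big|\le C\sqrt{\lambda/\ell}\;|b|. \tag{8}$$

*Proof:* For $w\in\mathbb R^M$, let $\tilde f_w=\sum_\alpha w_\alpha\tilde f_\alpha$. Define symmetric matrices $A,A'$ by
$$w^\top Aw=\frac1\ell\sum_i|\nabla\tilde f_w(z_i)|^2,\qquad w^\top A'w=\frac1{\ell\lambda}\sum_i|\nabla^2\tilde f_w(z_i)|^2.$$
Both are sums of independent positive semidefinite matrices of norm at most $\Lambda/\ell$. Moreover, $\mathbb EA=I$ and $\mathbb EA'\preceq I$. The matrix Chernoff inequalities [14, Thm. 1.1] give
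$$\mathbb P(\lambda_{\min}(A)\le\tfrac12)\le Me^{-\ell/(8\Lambda)},\qquad\mathbb P(\lambda_{\max}(A')\ge6)\le M(e/6)^{6\ell/\Lambda}.$$
The union $\mathcal B$ of these two events therefore has probability at most $\ell^{-3}$.

Let $\chi=\chi_0(\lambda_{\min}(A))$, where $\chi_0$ is $0$ below $1/4$, is $1$ above $1/2$, and is affine in between. Set $w=\chi A^{-1}b$, with $w=0$ where $\chi=0$. Define a Lipschitz vector field on $\mathcal M^\ell$ by
$$v_i=\sum_\alpha w_\alpha\nabla\tilde f_\alpha(z_i).$$
The derivative of $Y$ along $v$ is $\ell Aw=\ell\chi b$. By the divergence theorem, the left side of (8) is at most $\ell^{-1}\mathbb E|\operatorname{div}v|$.

On a closed manifold, Yano's formula [15] states that
$$\int(\operatorname{div}v)^2=\int\big(\operatorname{tr}(\nabla v\circ\nabla v)+\operatorname{Ric}(v,v)\big).$$
It extends to Lipschitz fields by approximation in $H^1$. Here $\operatorname{Ric}(v,v)\le d|v|^2$, so it suffices to prove
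$$\mathbb E\big(|v|^2+|\nabla v|^2\big)\le C\ell\lambda|b|^2. \tag{9}$$

Let $\xi$ run over orthonormal bases of the tangent spaces at $z_1,\dots,z_\ell$. The product rule gives, almost everywhere,
$$|v|^2=\ell\,w^\top Aw,\qquad|\nabla v|^2\le2\ell\lambda\,w^\top A'w+2\ell\sum_\xi(\partial_\xi w)^\top A\,\partial_\xi w. \tag{10}$$
If $\xi$ is tangent at $z_i$, testing against a unit vector and using (6) gives
$$|(\partial_\xi A)w|\le\frac1\ell\Big(\sqrt{\Lambda\lambda}\,|\nabla\tilde f_w(z_i)|+\sqrt\Lambda\,|\nabla^2\tilde f_w(z_i)|\Big),$$
where the coefficients $w$ are held fixed on the right. Consequently,
$$\sum_\xi|(\partial_\xi A)w|^2\le\frac{C\Lambda\lambda}\ell\,(w^\top Aw+w^\top A'w). \tag{11}$$

Outside $\mathcal B$, we have $\|A^{-1}\|\le2$, $w^\top Aw\le2|b|^2$ and $w^\top A'w\le24|b|^2$. Also $\partial_\xi w=-A^{-1}(\partial_\xi A)w$ there. By (10), (11) and $\Lambda\le\ell$, the integrand of (9) is at most $C\ell\lambda|b|^2$.

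On $\mathcal B$, we use $|w|\le4|b|$ and $\|A\|,\|A'\|\le\Lambda$, together with
$$|\partial_\xi w|\le C\|\partial_\xi A\|\,|b|\le C\Lambda\sqrt\lambda\,|b|/\ell.$$
By (10), the integrand is at most $C\ell^3\lambda|b|^2$. Since $\mathbb P(\mathcal B)\le\ell^{-3}$, this proves (9). ∎

*Lemma 3 (Translating one group):* In Lemma 2, suppose also that $cm\le\ell\le m$. Let $\nu$ be a density on $U$ with $c\le\nu\le C$ there. Let $u_1,\dots,u_{\ell'}$, with $\ell'\le m$, be i.i.d. from $\nu$ and independent of the $z_i$. Put
$$S_s=Y+\sum_i\mathbf f(u_i+se_1).$$
Suppose that $U+se_1\subset U'$ for $|s|\le|\varepsilon|$. Then, for every Lipschitz function $G$ on $\mathbb T^d$ that vanishes outside $U$,
$$\mathrm{TV}(S_0,S_\varepsilon)\le\ell^{-3}+C|\varepsilon|\sqrt m\,\Big(\|\nabla G\|_2+\sqrt{\lambda\gamma}\,\|\nu-G\|_2\Big). \tag{12}$$

*Proof:* For a smooth $F$ with values in $[0,1]$, let $\Psi(s)=\mathbb E[\chi F(S_s)]$. Then
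$$\Psi'(s)=\sum_i\mathbb E\big[\chi\,\langle\partial_1\mathbf f(u_i+se_1),\nabla F(S_s)\rangle\big].$$
In the $i$th term insert $1=(G/\nu)(u_i)+(1-G/\nu)(u_i)$, and integrate the first part by parts in $u_i$. This gives
$$\Psi'(s)=-\mathbb E\Big[\chi F(S_s)\sum_i\frac{\partial_1G}{\nu}(u_i)\Big]+\mathbb E\big[\chi\langle b,\nabla F(S_s)\rangle\big],$$
where $b=\sum_i(1-G/\nu)(u_i)\,\partial_1\mathbf f(u_i+se_1)$.

The sum in the first term has independent centered summands, so that term is at most $C\sqrt m\|\nabla G\|_2$ in modulus. For the second term, (7) gives
$$|\mathbb Eb|\le m\sqrt\gamma\,\|\nu-G\|_2,\qquad\mathbb E|b-\mathbb Eb|^2\le Cm\Lambda\gamma\,\|\nu-G\|_2^2.$$
Apply Lemma 2 conditionally on the $u_i$. As $\Lambda\le m$, the second term is at most $C\sqrt{m\lambda\gamma}\,\|\nu-G\|_2$ in modulus.

Finally, integrate in $s$, remove $\chi$ at a cost of $\ell^{-3}$, and take the supremum over $F$. ∎

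### C. End of the Proof

Fix $\theta\in\Theta$, and obtain $\theta'$ by translating all centroids by $\varepsilon e_1$, with $0<\varepsilon\le\Delta/2$. Then $\theta'\in\Theta$ and $\mathrm{err}(\tau,\tau')=\varepsilon$. If the two laws of the sketch are at total variation distance less than $1/2$, then $\mathcal R(N,m)\ge\varepsilon/2$.

*The bound $c/m$.* For any sharp-edged $g$, we have $\|\mu(\theta)-\mu(\theta')\|_1\le C\varepsilon$. The raw samples are therefore at total variation distance at most $Cm\varepsilon$. Take $\varepsilon=c/m$.

*The bound (5).* Write $\mu(\theta)=\alpha+(1-\alpha)\nu$ with $\alpha=\frac12\inf g$. Label each sample by the component it comes from, and condition on the labels. Their law is the same under $\theta$ and $\theta'$. Except with probability $e^{-cm}$, the uniform group has at least $\alpha m/2$ points.

The law of this group is translation invariant, so only the other group has to move. Apply Lemma 3 on the torus with $G=\Pi\nu$. Since $|\widehat\nu(k)|\le2|\widehat g(k)|$ for $k\ne0$, the bracket in (12) is at most $C\sqrt{J_n}$. Take $\varepsilon=c/\sqrt{mJ_n}$, which is at most $\Delta/2$ because $J_n\ge\|g-1\|_2^2>0$.

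*Theorem 1, part 1.* Let $\nu_0$ be the uniform density on $B_\rho$, and let $\alpha=\frac14\operatorname{vol}(B_\rho)\min_{B_\rho}g$. Write
$$g=\alpha\nu_0+\alpha\nu_0+(1-2\alpha)\nu_1,$$
where $\nu_1$ is positive and Lipschitz on $B_\rho$. This splits each class into three groups. Condition on the labels as before. Except with probability $Ce^{-cm}$, all uniform groups have at least $cm$ points.

For $\nu\in\{\nu_0,\nu_1\}$, take $G(x)=\nu(x)\min\{1,n^2(\rho-|x|)_+\}$. Then $\|\nabla G\|_2\le Cn$ and $\|\nu-G\|_2\le C/n$. The bracket in (12) is therefore at most $CN$.

Since $V$ is translation invariant, Lemma 3 applies to a ball with any center. We translate each class in three steps. First move its third group, and then its second, using the first group to absorb. It remains to move the first group. Read backwards, this is a translation by $-\varepsilon e_1$ from the ball now occupied by the second group, which absorbs it. At each step the unused groups add an independent term, which cannot increase total variation.

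After $3r$ steps, the total variation is at most $Cm^{-3}+C\varepsilon N\sqrt m$. Take $\varepsilon=c/(N\sqrt m)$ with $c$ small. The condition $U+se_1\subset U'$ holds because $N^2\le m$. ∎

## V. Proof of Theorem 2

For two labeled parameters, put $h_j=\tau_j-\tau_j'$ and
$$D(\theta,\theta')^2=\sum_j\Big((a_j-a_j')^2+\min\{n|h_j|^2,|h_j|\}\Big).$$
From now on, $\delta=(\Delta-2\rho)/10$.

### A. Growth of the Noiseless Loss

*Lemma 4:* Any $\theta,\theta'\in\Theta^+$ can be labeled so that $\|\Pi(\mu(\theta)-\mu(\theta'))\|_2\ge cD(\theta,\theta')$.

*Proof:* Let $f_j=a_jg_0(\cdot-\tau_j)-a_j'g_0(\cdot-\tau_j')$ and $f=\sum_jf_j$. The left side is at least $\|\Pi f\|_2$, since removing the background only shrinks the zero frequency.

Suppose first that $\mathrm{err}(\tau,\tau')\ge\delta$. The two unions of balls differ, so $f\ne0$, and compactness gives $\|f\|_2\ge c$. By (3), $\|f-\Pi f\|_2^2\le C/n$. The claim follows because $D$ is bounded.

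Otherwise, label the classes so that all $|h_j|<\delta$. Let $\varphi$ be a smooth probability density supported in $B_1$, and let $\varphi_s=s^{-d}\varphi(\cdot/s)$. Take $s=L/n$, with a constant $L\ge1$ to be chosen, and $n$ so large that $s$ is small. The constants below do not depend on $L$.

By (2), the function $\bar g=\varphi_s*g_0$ satisfies $\|\bar g-g_0\|_2^2\le Cs$. Hence $\|\bar g(\cdot+h)-\bar g\|_2^2\ge c|h|$ whenever $|h|\ge C_1s$, for a large $C_1$. For smaller $h\neq0$, apply this to $qh$ with $q=\lceil C_1s/|h|\rceil$, and use the triangle inequality over $q$ steps. In all cases,
$$\|\bar g(\cdot+h)-\bar g\|_2^2\ge c\min\{|h|^2/s,|h|\}.$$

Integrating $\varphi_s*f_j$ shows that $|a_j-a_j'|\le C\|\varphi_s*f_j\|_2$. The triangle inequality then gives $\|\bar g(\cdot+h_j)-\bar g\|_2\le C\|\varphi_s*f_j\|_2$. The functions $\varphi_s*f_j$ have disjoint supports, so
$$\|\varphi_s*f\|_2^2\ge cD^2/L.$$

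For $k\notin\Omega$, we have $|\widehat\varphi(sk)|\le Cn/(L|k|)$ and
$$|\widehat f(k)|^2\le C|\widehat g(k)|^2\sum_j\big((a_j-a_j')^2+\min\{|k|^2|h_j|^2,1\}\big).$$
With (3), this yields $\|\varphi_s*f\|_2^2\le\|\Pi f\|_2^2+CD^2/L^2$. Choose $L$ large. ∎

### B. Upper Bound on the Error

The density $\mu(\theta^\star)$ is bounded. By (2) and (3), for multi-indices $|\alpha|\ge1$,
$$\mathbb EW(t)^2\le\frac Cm,\quad\mathbb E|W(t+h)-W(t)|^2\le\frac{C|h|}m,\quad\mathbb E|\partial^\alpha W(t)|^2\le\frac{C_\alpha n^{2|\alpha|-1}}m.$$
The Sobolev embedding, rescaled to any ball $Q$ of radius $1/n$, gives
$$\mathbb E\sup_Q|\nabla W|^2\le Cn/m,\qquad\mathbb E\sup_Q|\nabla^2W|^2\le Cn^3/m.$$
Thus, with probability at least $39/40$, for all $j$ and all $|h|\le1/n$,
$$|W(\tau_j^\star)|\le\frac C{\sqrt m},\quad|\nabla W(\tau_j^\star+h)|\le C\sqrt{\frac nm},\quad|\nabla^2W(\tau_j^\star+h)|\le C\sqrt{\frac{n^3}m}. \tag{13}$$

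Fix a small constant $\eta>0$. Let $\mathcal H$ be a maximal $1/n$-separated subset of $\{h:|h|\ge1/n\}$. For $h'\in\mathcal H$, the moment bounds give
$$\mathbb P\Big(\sup_{|h-h'|\le1/n}|W(\tau_j^\star+h)-W(\tau_j^\star)|>\tfrac\eta2|h'|\Big)\le\frac C{\eta^2m|h'|}.$$
Moreover, $\sum_{h'\in\mathcal H}|h'|^{-1}\le Cn^d\log n$. Under the hypothesis of the theorem, with probability at least $39/40$,
$$|W(\tau_j^\star+h)-W(\tau_j^\star)|\le\eta|h|\qquad\text{for all }j\text{ and all }|h|\ge1/n. \tag{14}$$

Assume (13) and (14). Let $\widehat\theta$ be a minimizer, labeled as in Lemma 4. Put $h_j=\widehat\tau_j-\tau_j^\star$ and $D=D(\widehat\theta,\theta^\star)$. Since (4) is nonpositive at $\widehat\theta$,
$$cD^2\le\sum_j\Big((\widehat a_j-a_j^\star)W(\tau_j^\star)+\widehat a_j\big(W(\widehat\tau_j)-W(\tau_j^\star)\big)\Big)\le\frac{CD}{\sqrt m}+2\eta D^2.$$
For small $\eta$, we get $D^2\le C/m<1/n$. Hence $|\widehat a_j-a_j^\star|\le C/\sqrt m$ and $|h_j|\le C/\sqrt{nm}$, with $|h_j|<1/n$. In particular, $\widehat\theta$ is interior to $\Theta^+$ and is stationary.

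### C. End of the Proof

Stationarity in $\tau_1$ reads
$$\nabla W(\widehat\tau_1)=\sum_j\big(\widehat a_j\nabla K(\widehat\tau_1-\widehat\tau_j)-a_j^\star\nabla K(\widehat\tau_1-\tau_j^\star)\big).$$
By (3), $|\nabla K|\le C\log n$ and $|\nabla^2K|\le Cn$. Together with (13) and $n\le m$, this gives
$$|\partial_1W(\tau_1^\star)|\le Cn\,\mathrm{err}(\widehat\tau,\tau^\star)+\frac{C\log n}{\sqrt m}. \tag{15}$$

It remains to bound the left side from below. Let $\phi=\partial_1g_n$. Lemma 4, applied to an infinitesimal displacement of one centroid, gives $\|\phi\|_2^2\ge cn$. By (3), $\|\phi\|_2^2\le Cn$ and $\|\nabla\phi\|_2\le Cn^{3/2}$.

Put $X=\|\phi\|_{L^2(B_\rho)}$. Integration by parts and the trace inequality $\|\phi\|_{L^2(\partial B_\rho)}^2\le CX(X+\|\nabla\phi\|_2)$ give
$$cn\le\|\phi\|_2^2=-\int_{B_\rho}g_0\,\partial_1\phi\le C\big(\|\phi\|_{L^2(\partial B_\rho)}+X\big)\le Cn^{3/4}X^{1/2}.$$
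Thus $X^2\ge cn$.

The variable $\phi(x_1-\tau_1^\star)$ therefore has second moment at least $cn$. Its mean is $O(\log n)$ by (3), so its variance is at least $cn$. It is bounded by $N^{d/2}\|\phi\|_2\le CN^{d/2}\sqrt n$. By the Berry–Esseen theorem, the standardized law of $\partial_1W(\tau_1^\star)$ is within $C\sqrt{N^d/m}$ of the standard normal in Kolmogorov distance.

Hence $|\partial_1W(\tau_1^\star)|\ge c\sqrt{n/m}$ with probability at least $19/20$. For large $n$, (15) gives the lower bound on the error. The three failure probabilities sum to $1/10$. ∎

## VI. Proof of the Upper Bounds

### A. Localized Moments

The sketch gives exponentially accurate algebraic moments of each class.

*Lemma 5 (Localization):* There is $c_1>0$ with the following property. Let $t\in\mathbb T^d$, and let $P$ be a real polynomial of degree at most $c_1n$. There is a function $P^t$ on $\mathbb T^d$ that equals $P(x-t)$ for $\|x-t\|_\infty\le\rho+\delta$, vanishes for $\|x-t\|_\infty\ge\rho+2\delta$, and satisfies
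$$\|P^t-\Pi P^t\|_{C^1}\le e^{-c_1n}\|P\|,\qquad\text{where }\|P\|=\sup_{B_\rho}|P|.$$

*Proof:* Assume $t=0$ and $\|P\|=1$, and let $p\ge\deg P$. We use Ehrenpreis cutoffs [16, Sec. 1.4]. Convolving an indicator with $p$ bumps of width $\delta/p$ gives a smooth $\omega$ that equals $1$ on $[-\rho-\delta,\rho+\delta]$ and vanishes outside $[-\rho-2\delta,\rho+2\delta]$. It satisfies $|\omega^{(j)}|\le(Cp)^j$ for $j\le p$.

Set $P^0(x)=P(x)\prod_i\omega(x_i)$. By (P1) in each variable and Cauchy's estimates, $|\partial_i^jP|\le j!\,C^p$ on $[-\frac12,\frac12]^d$. Leibniz's rule gives $|\partial_i^pP^0|\le(C_2p)^p$, with $C_2$ independent of $p$.

Choose $p=\lfloor n/(eC_2)\rfloor$. Then $|\widehat{P^0}(k)|\le e^{-p}(n/\|k\|_\infty)^p$. Summing over $k\notin\Omega$ bounds the $C^1$ error by $Cn^{d+1}e^{-p}$. ∎

The empirical mean of $\Pi P^t$ is a linear function of the sketch. Both estimators below start from a *pilot*, obtained by applying Theorem 2 to a sub-sketch of constant size. With probability at least $9/10$, its error is at most $C/\sqrt m$.

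### B. Proof of Theorem 1, Part 2

We use moments concentrated near the edge of each class. For an integer $l$ with $l_0\le l\le cn$, where $l_0$ is a large constant, define
$$q(s)=\Big(\frac{1-T_l(s)}{l^2(1-s)}\Big)^2,\qquad P(u)=u\,q(|u|^2/\rho^2),\qquad H(h)=\int P(u+h)g(u)\,du.$$
Then $q(1)=1$. By (P1), on $[0,1+C/l^2]$ we have $|q'|\le Cl^2$ and $q(s)\le C(1+l^2|1-s|)^{-2}$. Hence, for $|h|\le l^{-2}$,
$$\int_{B_\rho}\big(|P(u+h)|+|P(u+h)|^2\big)\,du\le Cl^{-2}. \tag{16}$$

By the divergence theorem,
$$\nabla H(h)=\frac1\rho\int_{\partial B_\rho}P(u+h)u^\top g\,dS-\int_{B_\rho}P(u+h)\nabla g^\top du=\Sigma+O(l^2|h|+l^{-2}),$$
where $\Sigma=\rho^{-1}\int_{\partial B_\rho}uu^\top g\,dS$ is positive definite. So there is a constant $c_0\in(0,1)$ such that $|H(h)-H(h')|\ge c|h-h'|$ on $B_{c_0/l^2}$.

*One refinement step.* For fixed centers $t=(t_1,\dots,t_r)$, let
$$\Theta_t=\{\theta\in\Theta:\ \max_j|\tau_j-t_j|\le c_0/l^2\}.$$
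Apply Lemma 5 at each $t_j$ to the constant $1$ and to the components of $lP$. Stack the resulting trigonometric polynomials in a vector $\psi$.

On $\Theta_t$, the map $\Gamma(\theta)=\mathbb E_\theta\psi(x_1)$ equals $\big(a_j,\;la_jH(\tau_j-t_j)\big)_{j\le r}$, up to a term with Lipschitz constant at most $Cle^{-c_1n}$. Since $l|H|\le C$ by (16),
$$|\Gamma(\theta)-\Gamma(\theta')|\ge c\big(|a-a'|+l|\tau-\tau'|\big).$$
Also, $\mathbb E_\theta|\psi|^2\le C$ by (16). Let $\widehat\theta$ minimize $|\Gamma(\theta)-m^{-1}\sum_i\psi(x_i)|$ over $\Theta_t$. If $\theta^\star\in\Theta_t$, Chebyshev's inequality gives
$$\mathbb P(|\widehat\tau-\tau^\star|>s)\le\frac C{ml^2s^2}. \tag{17}$$

*Iteration.* Run this step for $l=l_0,2l_0,4l_0,\dots,l_*$, where $l_*$ is the last value not exceeding $c\min\{n,\sqrt m\}$. Before step $l$, obtain $t$ by rounding the current estimate to a fixed grid with mesh of order $l^{-2}$ and covering radius at most $c_0/(2l^2)$.

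If the current error is at most $c_0/(2l^2)$, then $\theta^\star\in\Theta_t$ up to relabeling. Only a bounded number of grid values of $t$ have this property. A union bound therefore preserves (17), although $t$ depends on the data.

A successful pilot is accurate enough for the first step. Step $l$ misses the accuracy $c_0/(8l^2)$ needed by the next step with probability at most $Cl^2/m$. These probabilities sum to at most $Cl_*^2/m\le1/20$. By (17), the last step has error at most $C/(l_*\sqrt m)$, except with probability $1/20$. The total failure probability is at most $1/5$. ∎

### C. Proof of Theorem 1, Part 3

For $d=1$, the claim follows from part 2, so let $d\ge2$. We locate each ball by testing nonnegative polynomials, in the spirit of [17]. Above the threshold, one such polynomial can single out one sample near the edge.

Suppose that the pilot centers satisfy $|t_j-\tau_j^\star|\le\delta$. Call a point $\tau$ with $|\tau-t_j|\le\delta$ *consistent* if
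$$\frac1m\sum_i\Pi P^{t_j}(x_i)\ge-e^{-c_1n}\|P\| \tag{18}$$
for every $P$ of degree at most $c_1n$ that is nonnegative on $B_\rho+\tau-t_j$. This condition depends only on the sketch. By Lemma 5, $\tau_j^\star$ is consistent. The estimator returns any consistent point.

Write the samples of class $j$ in the coordinates $u=(x-\tau_j^\star)/\rho\in B_1$. Let $L$ be a large constant, and let $\eta=c_2m^{-2/(d+1)}$. Call a sample *outer* if $|u|\ge1-L/m$. Consider two events.

- For each of the $2d$ signed coordinate vectors $e$, some outer sample satisfies $|u-e|\le1/(2\sqrt d)$.
- For each outer sample $u$, every other sample $u'$ of the class satisfies $\langle u',u/|u|\rangle\le1-\eta$.

The first fails with probability at most $2d\exp(-cL)$. A cap of height $\eta$ has volume at most $C\eta^{(d+1)/2}$. A union bound over pairs shows that the second fails with probability at most
$$m^2\cdot\frac{CL}m\cdot\eta^{(d+1)/2}=CLc_2^{(d+1)/2}.$$
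Choose $L$ large and then $c_2$ small. Both events then hold for all classes with probability at least $9/10$. Since $d\ge2$ and $m$ is large, $L/m\le\eta/2$.

Let $w=(\tau-\tau_j^\star)/\rho$, and suppose that $|w|\ge\sqrt d(2L+1)/m$. Choose $e$ with $\langle e,w\rangle\le-|w|/\sqrt d$, and let $u_0$ be an outer sample near $e$. Then
$$|u_0-w|^2-1\ge-\frac{2L}m+\frac{|w|}{\sqrt d}\ge\frac1m.$$
Consider the polynomial
$$Q(u)=\big(1-|u-w|^2\big)\;T_p\Big(\frac{\langle u,u_0/|u_0|\rangle+\eta/2}{1-\eta/2}\Big)^2.$$
It is nonnegative on the candidate ball $B_1+w$. At every other sample of the class, the argument of $T_p$ lies in $[-1,1]$, so $Q\le1$. At $u_0$, the argument is at least $1+\eta/2$. For $p=\lceil C\eta^{-1/2}\log m\rceil$, this gives
$$Q(u_0)\le-\frac{(1+\sqrt\eta)^{2p}}{4m}\le-2m.$$
The sum of $Q$ over the class is therefore at most $-m$.

Define $P$ by $P(x-t_j)=Q(u)$. It has degree $2p+2$, and $\|P\|\le C^p$. If $N\ge Cm^{1/(d+1)}\log m$ with $C$ large, then $2p+2\le c_1n$ and $e^{-c_1n}\|P\|<1/2$. By Lemma 5, the left side of (18) is below $-1/2$, so $\tau$ is not consistent.

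With probability at least $4/5$, every consistent point is thus within $C/m$ of its centroid. ∎

### D. End of the Proof of Theorem 3

Let $g$ be sharp-edged with $\beta>0$. By (3), $J_n\le Cn$. The bound (5) and Theorem 2 then give $\mathcal R\asymp(Nm)^{-1/2}$ in the stated range.

Suppose now that $n^d\ge m$. We recall the Prony argument [18] showing that the sketch almost surely determines the samples. Evaluation at $x_1,\dots,x_m$ is almost surely surjective on the polynomials with frequencies in $\{0,\dots,n-1\}^d$. Indeed, a suitable minor is analytic and is nonzero at $m$ distinct points of the grid $n^{-1}\mathbb Z^d$. Let $L_1,\dots,L_m$ be Lagrange polynomials in this space.

Let $x'$ be a point that is not a sample. If all $L_i(x')$ vanish, put $Q=1-\sum_iL_i$. Otherwise, choose $i$ with $L_i(x')\ne0$ and a coordinate vector $e$ along which $x'$ and $x_i$ differ, and put
$$Q(x)=L_i(x)\big(\exp(2\mathrm i\pi\langle e,x-x_i\rangle)-1\big).$$
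In both cases $Q$ has frequencies in $\{0,\dots,n\}^d$, and it vanishes at all samples but not at $x'$. The sketch determines $\sum_i|Q(x_i)|^2$ for every $Q$ with these frequencies. Hence it determines the set of samples.

Finally, we use the Le Cam–Birgé theorem [19]. Suppose that every Hellinger ball in a family of densities is covered by a bounded number of balls of half its radius. Then some estimator has expected squared Hellinger error $O(1/m)$, uniformly over the family.

Our densities are bounded above and below, so the Hellinger and $L^2$ distances are equivalent. By (2) and Lemma 4 with $n\to\infty$, both are equivalent to $|a-a'|+|\tau-\tau'|^{1/2}$, minimized over labelings. The covering condition follows, and so $\mathcal R\le C/m$. The matching lower bound was proved in Section IV-C. ∎

## VII. Conclusion

For disjoint sharp-edged classes, we have determined the optimal accuracy of the exact uniform Fourier sketch up to constants, outside logarithmic windows around the thresholds. Without background, the quadratic loss of [3] loses a factor of order $\sqrt N$ below $N\approx m^{1/(d+1)}$, and the sketch matches the raw-data rate above it. With a uniform background, the loss is rate-optimal as long as $N^d\lesssim m/\log m$.

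The behavior inside these windows remains open. So do the effect of finite precision, the dependence of the constants on $d$, and the case of supports with corners.

## References

[1] N. Keriven, A. Bourrier, R. Gribonval, and P. Pérez, "Sketching for large-scale learning of mixture models", *Information and Inference*, vol. 7, no. 3, pp. 447–508, 2018.

[2] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin, "Statistical learning guarantees for compressive clustering and compressive mixture modeling", *Mathematical Statistics and Learning*, vol. 3, no. 2, pp. 165–257, 2021.

[3] J. Gabet and M. Ferreira Da Costa, "Preconditioned gradient descent for sketched mixture learning", in *IEEE International Symposium on Information Theory*, 2024, pp. 3504–3509.

[4] J. Gabet, M. Kalra, M. Ferreira Da Costa, and K. Lee, "Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution", arXiv:2502.08035, 2025.

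[5] L. P. Hansen, "Large sample properties of generalized method of moments estimators", *Econometrica*, vol. 50, 1982.

[6] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures", *Journal of the Royal Statistical Society B*, vol. 43, 1981.

[7] M. P. Sheehan, J. Tachella, and M. E. Davies, "A sketching framework for reduced data transfer in photon counting lidar", arXiv:2102.08732, 2021.

[8] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[9] M. T. Vu, F. Bachoc, and E. Pauwels, "Rate of convergence for geometric inference based on the empirical Christoffel function", arXiv:1910.14458, 2019.

[10] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance", *Bernoulli*, vol. 22, 2016.

[11] A. Bondarenko, D. Radchenko, and M. Viazovska, "Optimal asymptotic bounds for spherical designs", *Annals of Mathematics*, vol. 178, 2013.

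[12] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations", *Foundations of Computational Mathematics*, vol. 13, 2013.

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices", *Foundations of Computational Mathematics*, vol. 12, 2012.

[15] K. Yano, *Integral Formulas in Riemannian Geometry*. Marcel Dekker, 1970.

[16] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[17] J. B. Lasserre, "Bounding the support of a measure from its marginal moments", *Proceedings of the American Mathematical Society*, vol. 139, 2011.

[18] S. Kunis, T. Peter, T. Römer, and U. von der Ohe, "A multivariate generalization of Prony's method", *Linear Algebra and its Applications*, vol. 490, 2016.

[19] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 65, 1983.
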